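# The Simplex Method for Polymatroids: Lower Bounds for Nearly Steepest Pivoting Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, how close a polynomial simplex algorithm for polymatroids can stay to the steepest edge. Call a pivoting rule *$K$-steep* if it always follows an edge whose slope is at least $1/K$ times the largest slope at the current vertex. For integers $K\ge1$ and $n\ge 28K+4$ we construct a polymatroid on $n$ elements, with a polynomial-time evaluation oracle, and a fractional linear objective on which every $K$-steep rule started at the origin makes at least
$$(2K)^{\lfloor (n-4)/(28K)\rfloor}$$
pivot steps. This is $2^{\Omega(n)}$ for the steepest-edge rule, and it is superpolynomial whenever $K=o(n)$. In contrast, a simple $n$-steep rule never needs more than $n(n+1)$ steps. The greatest-improvement rule also needs $2^{\Omega(n)}$ steps in the worst case, even with a linear objective and even if it is relaxed by any prescribed factor. From a suitable starting vertex, both exact rules need $2^{\Omega(\sqrt n)}$ steps on a base polytope with only $O(n^{3/2})$ facets.

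The question comes from Zhang [13]. His Theorem 4.11 asserts that every pivoting rule solves a polymatroid fractional program from the origin in $O(n^5)$ steps. He states the bound $O(n^3)$ for a greedy strategy and asks for lower bounds. Our examples contradict that theorem, and they show that it fails for every rule that is even roughly steepest. Short paths do exist: for linear objectives, Blanchard, De Loera and Louveaux [3] give a quadratic bound on the monotone diameter. Path lengths on polymatroids are also the subject of Topkis [12], whose text we were unable to consult.

For general linear programs, exponential examples go back to Klee and Minty [10]. Jeroslow [9] treated greatest improvement, Goldfarb and Sit [8] treated the Euclidean steepest edge, and Black [2] treated every norm. Disser and Mosis [6] and Disser, Loho, Maat and Mosis [5] handle other classes of rules. We borrow two general ideas from this literature: running a smaller instance repeatedly [10], and inserting gadgets that make selected pivots unattractive [6]. Those constructions are free to tilt their edges, whereas the edge directions of a polymatroid are fixed. We know of no earlier superpolynomial bound for either of the two rules on polymatroids.

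Section 2 gives the polynomial rule. Section 3 contains the main construction, and Section 4 derives the lower bounds from it. Section 5 gives the example with few facets.

## 1 Introduction

Let $S$ be a set of $n$ elements, and let $f:2^S\to\mathbf R$ be submodular with $f(\emptyset)=0$. Its *base polytope* is
$$\mathbf B(f):=\{\mathbf x:\ \mathbf x(A)\le f(A)\text{ for all }A\subseteq S,\ \ \mathbf x(S)=f(S)\}.$$
If $f$ is nondecreasing, $\mathbf B(f)$ is a face of the *polymatroid*
$$\mathbf P(f):=\{\mathbf x\ge\mathbf 0:\ \mathbf x(A)\le f(A)\text{ for all }A\subseteq S\}.$$
The problem under study is
$$\max\Big\{g(\mathbf x):=\frac{c_0+\mathbf c^T\mathbf x}{d_0+\mathbf d^T\mathbf x}\ :\ \mathbf x\in\mathbf P(f)\Big\}.\tag{1}$$

**Assumption 1.1**
*The denominator of $g$ is positive on $\mathbf P(f)$.*

**Definition 1.2 (Swap)**
A linear order of $S$ *generates* the vector with $x_i=f(A_i\cup\{i\})-f(A_i)$, where $A_i$ is the set of predecessors of $i$. Suppose that $j$ immediately precedes $i$, and let $A=A_j$. Interchanging the two is a *swap*, in which $i$ *overtakes* $j$. It adds $\delta_f(A;i,j)(\mathbf e_i-\mathbf e_j)$ to the generated vector, where
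$$\delta_f(A;i,j):=f(A\cup\{i\})+f(A\cup\{j\})-f(A)-f(A\cup\{i,j\}).$$
The number $\delta_f(A;i,j)$ is the *length* of the swap. The swap is *null* if its length is zero, and *proper* otherwise.

A set function is submodular exactly when all these lengths are nonnegative.

**Lemma 1.3**
*The vertices of $\mathbf B(f)$ are the vectors generated by orders. Two orders generate the same vertex if and only if a sequence of null swaps joins them. Two vertices are adjacent if and only if they are generated by two orders that differ by a proper swap.*

**Proof**
These are standard facts from [7], [1] and [11]. □

The lemma also describes $\mathbf P(f)$. Add an element $*$ and give the value $0$ to every set containing it. The extended function is submodular, and deleting the coordinate $*$ maps its base polytope bijectively onto $\mathbf P(f)$. Thus, with $\mathbf e_*:=\mathbf 0$, every edge of $\mathbf P(f)$ has a direction $\mathbf e_i-\mathbf e_j$ with $i,j\in S\cup\{*\}$.

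At a vertex of value $\gamma$, the gradient of $g$ is a positive multiple of $\mathbf h:=\mathbf c-\gamma\mathbf d$. Put $h_*:=0$. An edge leaving this vertex in direction $\mathbf e_i-\mathbf e_j$ has *slope* $h_i-h_j$, and it improves $g$ exactly when its slope is positive. Its *gain* is the increase of $g$ between its ends. As in [13], a *pivot step* is a move along an improving edge.

**Definition 1.4 (Steep and Best Rules)**
A rule is *$K$-steep* if the slope of the chosen edge is always at least $1/K$ times the largest slope at the current vertex. It is *$\Gamma$-best* if the gain of the chosen edge is always at least $1/\Gamma$ times the largest gain.

Such rules may use memory, randomness and unlimited computation. The steepest-edge rule for any $\ell_p$-norm is $2$-steep, because all edge directions have norms between $1$ and $2$. The greatest-improvement rule is $1$-best.

## 2 A Polynomial $n$-Steep Rule

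The following algorithm is a form of sorting by adjacent interchanges. Its analysis uses the observation behind Lemma 3.4 of [13], that $h_i-h_j$ changes sign at most once.

**Algorithm LA (Largest Ascent)**

**Step 0** Take an order of $S\cup\{*\}$ that generates the starting vertex.

**Step 1** Among the pairs in which $j$ immediately precedes $i$, choose one maximizing $h_i-h_j$. Stop if the maximum is not positive.

**Step 2** Swap this pair, update the vertex and $\mathbf h$, and return to Step 1.

**Theorem 2.1**
*The proper swaps of Algorithm LA are the pivot steps of an $n$-steep rule. From any vertex, the algorithm solves (1) with at most $n(n+1)$ swaps.*

**Proof**
Suppose an edge leaves the current vertex in direction $\mathbf e_i-\mathbf e_j$. The constraint of every initial segment of the order is tight, so $j$ precedes $i$. Hence $h_i-h_j$ is a sum of at most $n$ of the differences compared in Step 1. This shows that the rule is $n$-steep. It also shows that the algorithm stops only at a vertex without improving edges. Such a vertex maximizes $\mathbf h^T\mathbf x$ and therefore $g$.

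Successive swaps of one pair require alternating strict signs of $h_i-h_j$. This difference is affine in $\gamma$, and $\gamma$ never decreases. So each of the $\binom{n+1}2$ pairs is swapped at most twice. □

## 3 A Recursive Submodular Function

In this section we prescribe precedence constraints that an order must obey, and show that they force a long sequence of swaps. Section 4 replaces each constraint by edges that are too flat for a steep rule to take.

The construction has $m$ levels. The new elements of a level include *sweepers*, which pass over the previous levels one after another. Alternate sweepers switch the previous function on and off. While it is off, its elements can be reordered by null swaps. *Gates* force these elements back into their starting arrangement before the function is switched on again.

**Definition 3.1**
Fix integers $m,r\ge1$. For $k=0,\dots,m$ we define a set $E_k$ partitioned into classes $P_k,R_k,Q_k$, a subset $B_k\subseteq R_k$, weights $w$, a digraph $H_k$ on $E_k$, and a function $f_k$.

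The classes $P_0,R_0,Q_0$ are singletons of weight $0$. We put $B_0:=R_0$ and $f_0:=0$, and $H_0$ has no arcs.

For $k\ge1$, the set $E_k$ consists of $E_{k-1}$ and the following new elements:

- *sweepers* $P_k=\{p_1,\dots,p_{2r}\}$ and *barriers* $B_k=\{b_1,b_2,b_3\}$, all of weight $-k$;
- *witnesses* $a_1,a_2,a_3$ and a set $Q_k$ of $3r$ *keys*, all of weight $1-k$.

Put $R_k:=E_k\setminus(P_k\cup Q_k)$. There are three types of gates:

| type $\tau$ | $X_\tau$ | $Y_\tau$ | $Z_\tau$ | one gate for each |
|---|---|---|---|---|
| 1 | $P_{k-1}$ | $R_{k-1}$ | $B_{k-1}$ | $p_t$ with $t$ odd |
| 2 | $R_{k-1}$ | $Q_{k-1}$ | $Q_{k-1}$ | $p_t$ with $t$ odd |
| 3 | $R_{k-1}$ | $P_{k-1}$ | $P_{k-1}$ | $p_t$ with $t$ even |

A gate of type $\tau$ is a quadruple $(p,q,a,b)$. Here $p$ is its sweeper, $a=a_\tau$, $b=b_\tau$, and $q$ is a key used by no other gate.

The digraph $H_k$ consists of $H_{k-1}$, the arcs $p_{t+1}\to p_t$, and, for each $\tau$, all arcs from $X_\tau$ to $a_\tau$ and all arcs from $b_\tau$ to $Z_\tau$.

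For $A\subseteq E_k$, let $\chi(A)\in\{0,1\}$ be the parity of $|A\cap P_k|$. Let $\kappa(A)$ count the two-element subsets of $P_k\cup E_{k-1}$ that meet both $P_k$ and $A$. Put $N:=|E_m|=3+m(5r+6)$ and $M_k:=(10N^2)^k$. With brackets denoting indicators, define
$$f_k(A):=\chi(A)f_{k-1}(A\cap E_{k-1})+M_k\,\kappa(A)+\sum_{(p,q,a,b)}\Big(\big[A\cap\{p,q,b\}\ne\emptyset\big]-\big[\{p,q,a\}\subseteq A\big]\Big),\tag{2}$$
where the sum runs over the $3r$ gates of level $k$.

By induction, $H_k$ is acyclic, none of its arcs joins two different classes of $E_k$, and every element of $R_k$ is reachable from $B_k$. In particular, every element of $Y_\tau$ is reachable from $b_\tau$.

**Lemma 3.2**
*The function $f_k$ is integral and submodular, with $f_k(\emptyset)=0$ and $|f_k|\le2N^2M_k$. For $k\ge1$, consider a swap of $i$ and $j$ with predecessor set $A$.*

1) *If $i,j\in P_k\cup E_{k-1}$ and at least one of them is in $P_k$, the swap is proper.*

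2) *If $i,j\in E_{k-1}$, its length is $\chi(A)\,\delta_{f_{k-1}}(A\cap E_{k-1};i,j)$.*

3) *In all other cases it is proper if and only if, for some gate $(p,q,a,b)$ of level $k$, either $i,j$ belong to $\{p,q,b\}$ and the third member is outside $A$, or they belong to $\{p,q,a\}$ and the third member is in $A$.*

**Proof**
Inductively, $|f_k|\le 2N^2M_{k-1}+M_kN^2/2+N\le2N^2M_k$.

In case 1, the first term of (2) contributes at least $-8N^2M_{k-1}>-M_k$ to the length, the second contributes $M_k$, and the gates contribute nothing. In case 2, only the first term contributes. In case 3, only the gates contribute. Each of their two terms contributes $1$ in the corresponding situation stated, and $0$ otherwise. So all lengths are nonnegative. □

**Definition 3.3**
An order of $E_k$ is *admissible* if every arc of $H_k$ points forward. An admissible order is *initial* if it lists $P_k$, then $R_k$, then $Q_k$. It is *final* if all of $R_k$ precedes all of $P_k$. A swap between admissible orders is *legal* if it is null for $f_k$, or if the overtaking element has strictly larger weight.

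Initial orders exist, since $H_k$ is acyclic and has no arcs between classes. Every element of $E_{k-1}$ is heavier than every element of $P_k$. By Lemma 3.2(1), once such an element has overtaken a sweeper of level $k$, legal swaps keep it ahead of that sweeper.

**Lemma 3.4**
*Let $(p,q,a,b)$ be a gate of level $k$ and type $\tau$. In a legal sequence starting from an initial order of $E_k$, no element of $Y_\tau$ overtakes $p$ until all elements of $X_\tau$ have done so.*

**Proof**
Initially $p$ precedes $b$ and $q$, and $a$ precedes $q$. Until one of the pairs $\{p,b\}$, $\{a,q\}$, $\{p,q\}$ is swapped, $p$ precedes $b$ and hence all of $Y_\tau$. Consider the first such swap.

It cannot be $\{p,b\}$: the key $q$ would lie behind both, so this would be a proper swap of elements of equal weight. It cannot be $\{a,q\}$: the sweeper $p$ would lie ahead of both, with the same consequence.

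So it is $\{p,q\}$. At that moment $p$ and $q$ are consecutive and $a$ precedes $q$. Thus $a$ precedes $p$, and by admissibility so does all of $X_\tau$. □

**Lemma 3.5**
*For $k\ge1$, every legal sequence from an initial order to a final order of $E_k$ contains at least $r^k$ proper swaps.*

**Proof**
Each element of $E_{k-1}$ overtakes $p_1,\dots,p_{2r}$ in turn, once each, by proper swaps. This settles $k=1$.

Let $k\ge2$, and let $\sigma_t$ be the order in which the elements of $E_{k-1}$ overtake $p_t$. Fix an odd $t$. At every moment, form an auxiliary order of $E_{k-1}$ by concatenating three lists:

a) the elements ahead of $p_{t+1}$, arranged as in $\sigma_{t+1}$;

b) the elements between $p_{t+1}$ and $p_t$, in their current order;

c) the elements behind $p_t$, arranged as in $\sigma_t$.

The tail of an arc of $H_{k-1}$ always precedes its head, and so it overtakes each sweeper first. Hence the auxiliary order is admissible. It starts as $\sigma_t$ and ends as $\sigma_{t+1}$. By Lemma 3.4, the two gates of $p_t$ make $\sigma_t$ initial, and the gate of $p_{t+1}$ makes $\sigma_{t+1}$ final.

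An element that overtakes $p_t$ or $p_{t+1}$ passes from the front of one list to the end of the preceding list. This leaves the auxiliary order unchanged. So the auxiliary order changes only through swaps of two elements of list b). Such a pair has the same predecessors from $E_{k-1}$ in the actual and auxiliary orders. It is preceded by $2r-t$ elements of $P_k$, so $\chi=1$. By Lemma 3.2(2), the swap has the same length for $f_k$ and $f_{k-1}$.

The auxiliary orders therefore form a legal sequence for level $k-1$. By induction, at least $r^{k-1}$ proper swaps take place between $p_{t+1}$ and $p_t$. These swaps are distinct for the $r$ odd values of $t$. □

We also need to know that a legal sequence can never get stuck.

**Lemma 3.6**
*Let $\Sigma$ be a terminal segment of any admissible order of $E_k$. Legal swaps inside $\Sigma$ can bring the elements of $\Sigma\cap P_k$ to its end. In particular, a final order can be reached from every admissible order.*

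**Proof**
For $k=0$ all swaps are legal. Let $k\ge1$. In this proof, sweepers, barriers, witnesses and keys are those of level $k$.

The sweepers in $\Sigma$ are $p_1,\dots,p_s$ for some $s\ge0$, and we treat them in this order. So suppose the order ends with
$$p_t,\ J,\ p_{t-1},\dots,p_1,$$
where $J$ is a block containing no sweepers. We must move $p_t$ past $J$. Put $I:=J\cap E_{k-1}$.

For a gate $(p_{t'},q,a,b)$, define the *partner* of $q$ to be $b$ if $t'<t$, and $a$ if $t'\ge t$. By Lemma 3.2, a swap inside $J$ is null unless it involves two elements of $I$, or a key and its partner. Any arrangement can be sorted into any other by swapping only pairs on which the two disagree. Hence we have the following fact.

(∗) Legal null swaps can transform $J$ into any arrangement that respects the arcs, induces the same order on $I$, and keeps each key on the same side of its partner.

We proceed in four stages.

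*Stage 1.* Use (∗) to make $I$ consecutive, with the barriers of $J$ before it and the witnesses of $J$ after it. Send each key of $J$ to the front or the back of $J$, according to the side of its partner on which it lies.

*Stage 2.* If $t$ is odd, then $\chi=0$ inside $I$, so all swaps there are null. Sort $I$ by classes into the order $P_{k-1},R_{k-1},Q_{k-1}$, keeping the order within each class.

If $t$ is even, then $\chi=1$ inside $I$, and $I$ is a terminal segment of the order induced on $E_{k-1}$. By induction, legal swaps bring $I\cap P_{k-1}$ to the end of $I$.

In either case, $I\cap X_\tau$ now precedes $I\cap Y_\tau$ for each type $\tau$ of gate that $p_t$ has.

*Stage 3.* For each gate $(p_t,q,a,b)$, choose a gap of $I$, possibly at one of its ends, that separates these two sets. Move into it those of $q,a,b$ that belong to $J$. Put $b$ last, and keep the relative order of $q$ and $a$. This is allowed by (∗), as the other keys stay at the ends of $J$.

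Now $q$ precedes $b$ whenever $b\in J$. This also holds when $q\notin J$, because $q$ is then ahead of $p_t$.

*Stage 4.* Let the elements of $J$ overtake $p_t$ one by one. No arc joins $p_t$ to $J$. Every element of $J$ outside $B_k$ is heavier than $p_t$. A swap of $p_t$ with an element of $B_k$ is null, by Stage 3 and Lemma 3.2(3). So all these swaps are legal. □

## 4 Polymatroid Fractional Programming

We first remove the precedence constraints. In the next lemma, slopes refer to the linear objective $\mathbf u^T\mathbf x$.

**Lemma 4.1**
*Let $m,r,\Lambda\ge1$ and $L\ge2$ be integers, and put $\nu:=3+m(5r+6L+6)$. There are an integral submodular function $F$ on $\nu$ elements, a vector $\mathbf u\in\{1,\dots,Lm+1\}^\nu$ and a vertex $\mathbf x^\circ$ of $\mathbf B(F)$ with the following property. Suppose $\mathbf x$ is reached from $\mathbf x^\circ$ along fewer than $r^m$ edges, each of slope greater than $1$. Then:*

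1) *some edge at $\mathbf x$ has slope at least $L$ and length at least $\Lambda$;*

2) *every edge at $\mathbf x$ of slope $1$ has length $1$.*

*The function $F$ can be evaluated in time polynomial in $\nu$ and $\log\Lambda$.*

**Proof**
On $E_m$ put $u:=L(w+m)+1$. The only arcs of $H_m$ along which $u$ increases are those from a barrier $b_\tau$ to its set $Z_\tau$. On that set $u$ has a constant value $u'$, equal to $u(b_\tau)+L$ or $u(b_\tau)+2L$.

For each of the $3m$ barriers, replace these arcs by a *ramp*. This is a path $b_\tau\to z_1\to\dots\to z_{2L}$ through new elements, together with all arcs from $z_{2L}$ to $Z_\tau$. Put $u(z_s):=\min\{u(b_\tau)+s,u'\}$. The resulting digraph $H$ has $\nu$ elements. Along each of its arcs $u$ increases by at most $1$, and it increases only if the arc has a new element as an end. Define
$$F(A):=\Lambda f_m(A\cap E_m)+\#\{\text{arcs of }H\text{ with an end in }A\}.$$
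Both terms are submodular. The claim on evaluation follows from (2) and the bound in Lemma 3.2.

Call an order *regular* if all arcs of $H$ point forward. Its restriction to $E_m$ is then admissible. Take an initial order of $E_m$ and insert each ramp directly after its barrier. This order is regular, and we let $\mathbf x^\circ$ be the vertex it generates.

Swapping the ends of an arc is always proper, so null swaps preserve regularity. A proper swap in a regular order is of one of two kinds.

- It reverses an arc of $H$. Its slope is then at most $1$. If the slope equals $1$, a new element is involved, so the length is $1$.
- It interchanges two elements of $E_m$ not joined by an arc of $H$. It is then proper for $f_m$, its slope is a multiple of $L$, and it preserves regularity.

By Lemma 1.3, the path to $\mathbf x$ is therefore realized by null swaps and proper swaps of the second kind. All orders generating $\mathbf x$ are regular, and 2) follows.

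Deleting the new elements gives a legal sequence on $E_m$ that starts at an initial order and has fewer than $r^m$ proper swaps. By Lemma 3.6 it can be continued to a final order. By Lemma 3.5 the continuation contains a proper swap. Let $\pi$ be the order just before the first such swap, in which $i$ overtakes $j$.

Insert each ramp into $\pi$ directly after its barrier, with one exception: if $j$ is a barrier, insert its ramp after $i$. In that case $i$ is not in the set $Z_\tau$ of $j$, because the swap is legal. So the resulting order is regular, and $j,i$ are still consecutive.

This order generates $\mathbf x$. Indeed, the continuation up to $\pi$ consists of null swaps for $f_m$, and the second term of $F$ generates the same vector for all regular orders. Swapping $j$ and $i$ gives the edge required in 1). □

The following theorem is our main result.

**Theorem 4.2**
*Let $K\ge1$ and $n\ge28K+4$ be integers, and put*
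$$T:=(2K)^{\lfloor (n-4)/(28K)\rfloor}.$$
*There is an integral polymatroid on $n$ elements, whose function can be evaluated in time polynomial in $n$, for which the following hold.*

1) *For some fractional linear objective with nonnegative integer coefficients of polynomial bit length, every $K$-steep rule started at the origin makes at least $T$ pivot steps.*

2) *For some linear objective and some starting vertex, every $K$-steep rule makes at least $T$ pivot steps.*

**Proof**
Apply Lemma 4.1 with $r=L=2K$, $\Lambda=1$ and $m=\lfloor(n-4)/(28K)\rfloor$. Then $r^m=T$ and $\nu\le n-1$. Number the elements $1,\dots,\nu$ in an order generating $\mathbf x^\circ$, and add one element $\omega:=\nu+1$. To obtain exactly $n$ elements, we may pad with elements on which the function does not depend. Their coordinates are always zero, and we ignore them.

Let $V\ge4\max|F|$ be an integer of polynomial bit length, and put $\bar u:=\max u_i$. For $i\le\nu$ put
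$$c_i:=2\bar u\,(2K)^{\nu+1-i},\qquad d_i:=c_i-u_i .$$
Let $C:=4c_1\sum_{i\le\nu}c_i\,(F(\{i\})+V)$, and put
$$c_\omega:=2,\qquad d_\omega:=1,\qquad c_0:=0,\qquad d_0:=C,$$
$$f(A):=F(A\setminus\{\omega\})+V\,|A\setminus\{\omega\}|+C\,[\omega\in A].$$
The function $f$ is submodular and strictly increasing, and $\mathbf B(f)$ is a translate of $\mathbf B(F)$ lying in the hyperplane $x_\omega=C$. Assumption 1.1 holds.

*From the origin to the base polytope.* For $0\le t\le\omega$, let $\mathbf x^t$ be the vertex of $\mathbf P(f)$ generated by the order $1,\dots,t,*,t+1,\dots,\omega$. Thus $\mathbf x^0=\mathbf 0$.

Let $t\le\nu$. At $\mathbf x^t$ we have $x_\omega=0$, so $0\le\gamma\le1/(4c_1)$. Hence $c_i/2<h_i\le c_i$ for all $i$. Since $c_i\ge2Kc_{i+1}$, it follows that
$$h_i>Kh_{i+1}>0\qquad(1\le i\le\nu).\tag{3}$$

A direction $-\mathbf e_j$ is not improving. A feasible improving direction $\mathbf e_i-\mathbf e_j$ would need $i<j\le t$, and this is impossible because the constraint of $\{1,\dots,i\}$ is tight. So the improving edges have directions $\mathbf e_i$ with $i>t$. By (3), a $K$-steep rule must take the edge to $\mathbf x^{t+1}$. It therefore arrives at $\mathbf x^\omega$, which is the translate of $\mathbf x^\circ$.

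*On the base polytope.* When $x_\omega=C$,
$$0\le\gamma-1=\frac{\sum_{i\le\nu}u_ix_i}{2C+\sum_{i\le\nu}d_ix_i}\le\frac1{4c_1}.$$
Hence $h_\omega>0$, and $h_i=u_i-(\gamma-1)d_i\in[u_i-\tfrac14,\,u_i]$ for $i\le\nu$. The edges leaving $\mathbf B(f)$ have directions $-\mathbf e_j$ and are not improving. Inside $\mathbf B(f)$, the slope of an edge differs by at most $1/4$ from its slope for $\mathbf u$.

As long as Lemma 4.1 applies, some edge has slope at least $2K-\frac14$. An edge whose slope for $\mathbf u$ is at most $1$ has slope at most $\frac54<(2K-\frac14)/K$, so it cannot be chosen. By induction, the lemma applies until $T$ pivot steps have been made in $\mathbf B(f)$. This proves 1).

For 2), start at $\mathbf x^\omega$ with the objective $\mathbf u^T\mathbf x+x_\omega$, and repeat the last argument. □

**Corollary 4.3**
*If $K(n)=o(n)$, every $K(n)$-steep rule needs a superpolynomial number of pivot steps on some instances of (1), even from the origin. Hence the smallest order of growth of $K$ that allows a polynomial rule is $\Theta(n)$. For every $\ell_p$-norm, the steepest-edge rule needs $2^{\Omega(n)}$ steps in the worst case.*

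**Proof**
We may round $K$ up to an integer. If $K\le\sqrt n$, then $T=2^{\Omega(\sqrt n)}$. If $\sqrt n<K=o(n)$, then $T=n^{\Omega(n/K)}$, and the exponent tends to infinity. Theorem 2.1 gives a polynomial rule for $K=n$. The last assertion is the case $K=2$. □

For gains, no approximation factor is large enough.

**Theorem 4.4**
*Let $\Gamma\ge1$ and $n\ge31$ be integers. There are an integral polymatroid on $n$ elements and a linear objective with coefficients in $\{1,\dots,n\}$ on which every $\Gamma$-best rule started at the origin makes at least $2^{\lfloor(n-3)/28\rfloor}$ pivot steps. The polymatroid function can be evaluated in time polynomial in $n$ and $\log\Gamma$.*

**Proof**
Apply Lemma 4.1 with $r=L=2$, $\Lambda=\Gamma$ and $m=\lfloor(n-3)/28\rfloor$, so that $\nu\le n$. Choose the numbering, the padding, $V$ and $\bar u$ as before, but add no element $\omega$. Take the objective $\mathbf u^T\mathbf x$ and the function
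$$f(A):=F(A)+\sum_{i\in A}\mu_i,\qquad \mu_i:=V(4\Gamma\bar u)^{\nu+1-i}.$$

An edge with direction $\mathbf e_i$ has length between $\mu_i/2$ and $3\mu_i/2$. An edge with direction $\mathbf e_i-\mathbf e_j$, where $i,j\ne *$, has length at most $V$. Define $\mathbf x^t$ as before. At $\mathbf x^t$ with $t<\nu$, a direction $\mathbf e_i$ is feasible only for $i>t$. So the edge to $\mathbf x^{t+1}$ has gain at least $\mu_{t+1}/2$, while every other edge has gain at most $3\mu_{t+1}/(8\Gamma)$. The rule therefore reaches $\mathbf x^\nu$, the translate of $\mathbf x^\circ$.

From there it stays in $\mathbf B(f)$, since $\mathbf u>\mathbf 0$. As long as Lemma 4.1 applies, some edge has gain at least $2\Gamma$, and the edges of slope $1$ have gain $1$. Slopes are integers, so the rule takes an edge of slope greater than $1$. This continues for at least $2^m$ steps. □

## 5 Base Polytopes with Few Facets

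The polymatroids above are given by an oracle, as in [13]. We now show that, for the exact rules, long paths also occur when the polytope has a short inequality description.

For a linear objective, call a rule *undominated* if it never takes an edge when another edge has larger slope and at least the same length. On a base polytope, both the greatest-improvement rule and the steepest-edge rule for any $\ell_p$-norm are undominated.

**Theorem 5.1**
*Let $m\ge2$ and $n=12m^2+6m+1$. There are a base polytope on $n$ elements with $O(n^{3/2})$ facets, a linear objective with integer coefficients of absolute value at most $n$, and a vertex from which every undominated rule makes at least $2^{m-1}$ pivot steps. The facet inequalities have $0/1$ coefficients and integer right-hand sides of $O(m)$ bits.*

**Proof**
*Construction.* Put $\alpha_k:=3m(m+1-k)$ and $\theta_k:=m+k$. We call the objective coefficients weights. There is a root $z$ of weight $-\alpha_0$, and there are levels $k=1,\dots,m$. Each level consists of two directed paths
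$$l'\to s_1\to\dots\to s_{6m}\to l,\qquad o_1\to o_2\to o_3\to t_1\to\dots\to t_{6m}\to y .$$
Their arcs are the *path arcs*. The weights in level $k$ are as follows:

- $l$ and $l'$ have weight $-\alpha_k$, and $y$ has weight $\alpha_k$;
- $o_1,o_2,o_3$ have weights $-\alpha_k-1,\ -\alpha_k,\ -\alpha_k+m$;
- the weights of the $s_i$ rise from $-\alpha_k$ to $\alpha_k-\theta_k$, and those of the $t_i$ rise from $-\alpha_k+\theta_k$ to $\alpha_k$, by integer increments between $0$ and $m$.

Give $o_2$ and $o_3$ capacity $0$. Give $o_1$ and all $s_i,t_i$ capacity $1$. The *large* elements $l,l',y$ get capacity $2U_k$, where $U_k$ is one more than the total capacity of all other elements of levels $k,\dots,m$.

Let $D_k$ consist of the elements of levels $k,\dots,m$, except for $o_1,o_2,o_3$ of level $k$. Let $\mathbf T$ be the polytope defined by
$$0\le x_i\le\text{capacity of }i\quad(i\ne z),\qquad \mathbf x(D_k)\le3U_k\quad(1\le k\le m),\qquad \mathbf x(S)=0 .$$
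Our polytope $\mathbf B$ is the Minkowski sum of $\mathbf T$ and the segments $[\mathbf e_i,\mathbf e_j]$ for all path arcs $j\to i$.

*Edges.* At a vertex of $\mathbf T$, call an element $i\ne z$ *empty*, *full* or *partial* according as $x_i$ is at its lower bound, at its upper bound, or strictly between them. If $D_k$ is tight, the choice of $U_k$ forces a large element of level $k$ to be partial. At a vertex there are no more partial elements than tight sets $D_k$. So each tight $D_k$ has exactly one partial element $v_k$ in level $k$, and there are no others. Put $v_0:=z$, and put $v_k:=v_{k-1}$ when $D_k$ is not tight.

Thus $\mathbf T$ is simple and integral. Writing $j\to i$ for the direction $\mathbf e_i-\mathbf e_j$, the edges at the vertex are:

- $v_k\to v_{k-1}$, for each tight $D_k$;
- $v\to i$ if $i$ is empty, and $i\to v$ if $i$ is full, for each nonpartial element $i$ of positive capacity in level $k$. Here $v=v_{k-1}$ if $i=o_1$, and $v=v_k$ otherwise.

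All edges of $\mathbf B$ therefore have directions $\mathbf e_i-\mathbf e_j$, so $\mathbf B$ is a base polytope (see [4, Theorem 1]).

The cone of feasible directions at a vertex of $\mathbf B$ is the sum of the cones of its summands. It is generated by a connected acyclic digraph $G$, made up of the arcs just listed and an orientation of each path arc. The edges of $\mathbf B$ at this vertex are the arcs of $G$ not implied by a longer directed path. A pivot step moves exactly those summands that contribute the chosen arc. All lengths are positive integers.

Let $G_k$ be the part of $G$ contributed by level $k$. Its nodes are the elements of that level and $v_{k-1}$. It meets $G_1\cup\dots\cup G_{k-1}$ only in $v_{k-1}$, so every undirected cycle of $G$ lies in a single $G_k$.

A pivot step in $G_k$ does not change which elements of other levels are empty, full or partial. Indeed, outside level $k$ only the coordinate of $v_{k-1}$ can change. If $v_{k-1}$ belongs to level $k'$, then the step takes place within $D_{k'}$. This set stays tight, so $v_{k-1}$ stays partial.

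*Facets.* A facet through the vertex has the form $\mathbf x(A)\le\text{const}$, where $A$ and its complement both induce connected subgraphs of $G$. The arcs of such a cut lie in a single $G_k$. The root and all levels before $k$ are on the side of $v_{k-1}$, and all levels after $k$ are on the side of $v_k$.

Deleting $v_k$ from $G_k$ leaves disjoint paths. So the side not containing $v_k$ meets level $k$ in a subpath, possibly empty. This leaves $O(m^2)$ possible sets $A$ for each $k$, and $O(m^3)=O(n^{3/2})$ facets in all. The bound on the right-hand sides follows from $U_k=2^{O(m)}$.

*One level.* Start at the vertex given by $\mathbf 0\in\mathbf T$ and the displayed orientation of the path arcs. Call an edge of $G_k$ *active* if its slope is at least $\theta_k$. An improving path arc in its original orientation has slope at most $m$. It has no large end, so its length is $1$. Hence no path arc is reversed as long as active edges keep existing.

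Call $v_k$ *low* if its weight is at most $-\alpha_k$. Suppose level $k$ is empty and $v:=v_{k-1}$ stays low. Then the pivot steps in $G_k$ are forced to be the following.

a) The element $v$ fills $l',s_1,\dots,s_{6m}$ in turn, and then raises $l$ until $D_k$ is tight. Apart from path arcs, the only competing improving edge in $G_k$ is $v\to o_1$, which has smaller slope and length $1$. Now $v_k=l$.

b) The element $v$ fills $o_1$. Until it has done so, $l\to t_1$ is not an edge, because of the path $l\to v\to o_1\to o_2\to o_3\to t_1$.

c) The element $l$ fills $t_1,\dots,t_{6m}$, and then empties itself into $y$. Now $v_k=y$.

d) The element $y$ empties $s_{6m},\dots,s_1$, and then takes from $l'$ until $y$ is full. Now $v_k=l'$.

In b), c) and d), the edge used is the only improving edge of $G_k$ other than path arcs. After d) there is no such edge. All the edges used are active. The first steps of c) and d) have slope exactly $\theta_k$ and length $1$. So each of these two steps is made only when no later level has an active edge.

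*Counting.* We prove the following claim by downward induction on $k$.

> Suppose that no path arc has been reversed, that levels $k,\dots,m$ are empty, and that $v_{k-1}$ stays low until the first moment at which these levels have no active edge. Then at least $2^{m-k}$ pivot steps are made before that moment.

Level $k$ has an active edge until d) is complete, which settles $k=m$. Let $k<m$. Up to the first step of c), $v_k$ is low, and this step waits until the later levels have no active edge. The induction hypothesis gives $2^{m-k-1}$ steps before it.

At the first step of d), the later levels again have no active edge, and $v_k=y$. They must then all be empty. Otherwise let $k'>k$ be the first nonempty level. Then $v_{k'-1}=y$, and $G_{k'}$ has an arc into $y$, hence an edge into $y$. Its slope is at least $\alpha_k-\alpha_{k'}\ge3m$, so it is active, a contradiction.

The later levels stay empty during d), since their arcs out of $y$ have negative slopes. After d), $v_k=l'$ is low, and it remains so until the moment named in the claim. The induction hypothesis gives another $2^{m-k-1}$ steps. This proves the claim.

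Since $v_0=z$ is always low, the case $k=1$ proves the theorem. □

**Remarks**

(1) The proof of Theorem 4.11 in [13] relies on part 3 of Lemma 4.10 there. That part says that a pivot step changes the partial order of a vertex in one pair only. It already fails for $f(A)=\min\{|A|,1\}$ on three elements: at $\mathbf e_1$ the element $1$ precedes $3$, while at the adjacent vertex $\mathbf e_2$ the two are incomparable. The theorem on matroids in [13] has a separate proof and is not affected.

(2) The fractional objective in Theorem 4.2(1) cannot be replaced by a linear one. With a linear objective and the origin as starting point, the steepest-edge rule reproduces the greedy algorithm and stops within $n$ steps.

(3) Our rules compare all edges at a vertex. A tableau implementation that compares only the columns of one degenerate basis need not be $K$-steep for small $K$, and the lower bounds make no claim about it.

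(4) We do not know whether the bound of Theorem 4.2 has the best possible dependence on $K$. In particular, it remains open whether an $\varepsilon n$-steep rule can be polynomial for every fixed $\varepsilon>0$.
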